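\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Consistency Proof for the\\ Inside--Out Nested Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives an elementary proof that the target distribution of the Inside--Out Nested Particle Filter (IO--NPF) is consistent as the number $M$ of inner particles grows. The proof uses one telescoping sum, the variance of a sample mean, and dominated convergence, and it yields convergence in total variation. The original theorem assumes a positive and bounded likelihood. If these bounds are understood as uniform, we recover the theorem with an explicit $\mathcal{O}(M^{-1/2})$ error. If they may depend on the trajectory, we show by example that the theorem needs an integrability condition. We prove it under such a condition, which is also necessary whenever the tempering parameter is at most one or the likelihood is continuous in the parameter.
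\end{abstract}

\section{Introduction}

Bayesian experimental design \citep[BED,][]{lindley1956} chooses experiments according to how much they are expected to reveal about an unknown parameter. In amortized sequential BED, a policy trained in advance makes these choices \citep{foster2021}. For dynamical systems, \citet{iqbal2024nesting} reduced the training to sampling from a Feynman--Kac distribution $\Gamma_t$ over trajectories. The \emph{Inside--Out Nested Particle Filter} \citep[IO--NPF,][]{iqbal2024recursive} does this sampling recursively, replacing each parameter posterior by $M$ jittered particles. It therefore targets a perturbed distribution $\Gamma_t^M$. The main theorem of \citet[Proposition~1]{iqbal2024recursive} states that $\Gamma_t^M h \to \Gamma_t h$ for every bounded measurable $h$.

The original proof, which is the only one we know of, has three stages. First, an induction gives $L^p$ bounds on the inner filter for all $p$, using the Marcinkiewicz--Zygmund inequality, Lemma~3 of \citet{crisan2018}, and the argument for Lemma~1 of \citet{miguez2013}. Second, the Borel--Cantelli lemma turns these bounds into almost sure convergence. Third, the passage from the inner filter to $\Gamma_t^M$ is referred to the proof of \citet[Proposition~2]{iqbal2024nesting}, a result about a different algorithm with its own hypotheses.

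We make two contributions:
\begin{enumerate}
  \item We replace all three stages by a short, self-contained argument (Appendix~\ref{app:proof}). The target depends on the inner filter through a single number, its likelihood estimate, and a first-moment bound on the error of this number is enough.
  \item We settle how the hypotheses have to be read. Under their weakest reading the original statement is false (Section~\ref{sec:counterexample}), so we do not prove it in that form. We prove it under the uniform reading, and under the weakest reading together with an integrability condition.
\end{enumerate}

The tools are classical. Integrating an inner particle system out of an extended target is familiar from \citet{andrieu2010} and \citet{chopin2013}, and it is known that taking a power of a likelihood estimate changes the target \citep[e.g.,][Section~2.2]{everitt2017}. Our telescoping sum is the decomposition of unnormalized particle measures in \citet[Chapter~7]{delmoral2004}, specialized to a static parameter. \citet{crisan2017} use a related decomposition for normalized jittered filters. One step uses the positive-part argument of \citet{scheffe1947}. We prove everything that we need from these works.

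\section{Problem Setup}

The parameter $\theta$ lies in a compact set $D_\theta$ and has prior $\mu_0$. A trajectory $z = z_{0:t}$ consists of $z_0 = x_0$ and the outcome--design pairs $z_s = (x_s, \xi_{s-1})$. The initial state has density $p(x_0)$, the designs have densities $\pi_\phi(\xi_{s-1} \mid z_{0:s-1})$, and the outcomes have densities
\[
  f_s(\theta) \coloneqq f(x_s \mid x_{s-1}, \xi_{s-1}, \theta).
\]
All densities are jointly measurable and refer to fixed $\sigma$-finite measures. We write $\mu h$ for $\int h \, \dd\mu$ and $\norm{h}_\infty$ for $\sup \abs{h}$. Nothing is approximated at $t = 0$, so we fix $t \geq 1$ and define
\[
  \nu(\dd z) \coloneqq p(x_0) \prod_{s=1}^t \pi_\phi(\xi_{s-1} \mid z_{0:s-1}) \, \dd z,
  \qquad
  L(z) \coloneqq \mu_0(f_1 \cdots f_t).
\]
The law of the trajectory is $L(z) \, \nu(\dd z)$, and in particular $\nu L = 1$.

\subsection{The Exact Target}

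Let $\mu_s$ be the posterior of $\theta$ given $z_{0:s}$, and let $\eta > 0$ be the tempering parameter. The distribution $\Gamma_t$ is the law of the trajectory reweighted by the potentials $(\mu_{s-1} f_s)^{-\eta}$, $1 \leq s \leq t$. By Bayes' rule, $\prod_{s=1}^t \mu_{s-1} f_s = L$. Hence
\begin{equation}\label{eq:exact}
  \Gamma_t(\dd z) = \frac{\gamma(z)}{Z_t} \, \nu(\dd z),
  \qquad \gamma \coloneqq L^{1-\eta},
  \qquad Z_t \coloneqq \nu \gamma.
\end{equation}

\section{Consistency of the IO--NPF}\label{sec:consistency}

Along a fixed trajectory, the IO--NPF replaces $\mu_s$ by $\mu_s^M \coloneqq \frac{1}{M} \sum_{m=1}^M \delta_{\theta_s^m}$. The particles $\theta_0^{1:M}$ are i.i.d.\ with law $\mu_0$. Each later generation is obtained by reweighting, multinomial resampling, and jittering with a Markov kernel $\kappa_M$. Thus, given the earlier generations,
\begin{equation}\label{eq:inner}
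  \theta_s^{1:M} \text{ are i.i.d.\ with law } \rho_s \kappa_M,
  \qquad \text{where} \quad
  \rho_s h \coloneqq \frac{\mu_{s-1}^M (f_s h)}{\mu_{s-1}^M f_s}.
\end{equation}
We write $\E$ for expectation over these particles with $z$ held fixed, and we set
\[
  L^M \coloneqq \prod_{s=1}^t \mu_{s-1}^M f_s.
\]
Integrating the particles out of the definition of the target (Appendix~\ref{app:target}) gives
\begin{equation}\label{eq:approx}
  \Gamma_t^M(\dd z) = \frac{\gamma^M(z)}{Z_t^M} \, \nu(\dd z),
  \qquad \gamma^M \coloneqq \E\bigl[(L^M)^{1-\eta}\bigr],
  \qquad Z_t^M \coloneqq \nu \gamma^M.
\end{equation}
Throughout, $Z_t$ and $Z_t^M$ are taken to be finite, since otherwise the targets are undefined. The hypotheses of \citet{iqbal2024recursive} are the following.

\begin{assumption}\label{ass:kernel}
There is a constant $c_\kappa$ such that, for all $M$, all $\theta' \in D_\theta$ and all bounded measurable $h$,
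\[
  \int \abs{h(\theta) - h(\theta')} \, \kappa_M(\dd\theta \mid \theta') \leq \frac{c_\kappa \norm{h}_\infty}{\sqrt{M}}.
\]
\end{assumption}

\begin{assumption}\label{ass:likelihood}
For each trajectory $z$, the functions $f_1, \dots, f_t$ are positive and bounded on $D_\theta$.
\end{assumption}

Assumption~\ref{ass:likelihood} stands for their Assumptions~2 and~3, which differ by a policy factor that does not involve $\theta$. We use it in its weakest sense, with no uniformity in $z$. The uniform reading is case~(i) of the next result, which is proved in Appendix~\ref{app:proof}.

\begin{proposition}[Consistency]\label{prop:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:likelihood} hold. Then
\begin{equation}\label{eq:main}
  \lim_{M \to \infty} \, \sup_{\norm{h}_\infty \leq 1} \abs{\Gamma_t^M h - \Gamma_t h} = 0
\end{equation}
in each of the following, increasingly general, cases:
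\begin{enumerate}
  \item[(i)] there are constants $a, b$ with $0 < a \leq f \leq b < \infty$;
  \item[(ii)] there is a real $\nu$-integrable function $G$ with $\bigl(f_1(\vartheta_1) \cdots f_t(\vartheta_t)\bigr)^{1-\eta} \leq G(z)$ for all $z$ and all $\vartheta_1, \dots, \vartheta_t \in D_\theta$;
  \item[(iii)] $Z_t^M \to Z_t$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:conditions} shows that (iii) is necessary if $\eta \leq 1$ or $f$ is continuous in $\theta$. In those settings, Proposition~\ref{prop:main} covers every model that satisfies the original assumptions and the original conclusion. The same appendix verifies (ii) for Gaussian dynamics of linear growth with $\eta < 1$.

\section{A Gaussian Counterexample}\label{sec:counterexample}

Assumptions~\ref{ass:kernel} and~\ref{ass:likelihood} alone do not imply consistency, even with additive Gaussian noise. The following example shows this, and it plays no part in the proof of Proposition~\ref{prop:main}.

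Take $t = 2$, $\frac12 < \eta < 1$, $D_\theta = [0,1]$, and $\mu_0$ uniform on $[\frac12, 1]$. Let the initial and policy densities be positive and otherwise arbitrary. With $\varphi$ the standard normal density and the convention $1/0 \coloneqq 0$, set
\[
  f_s(\theta) = \varphi(x_s - 1/\theta),
  \qquad
  \kappa_M(\cdot \mid \theta) = \bigl(1 - M^{-1/2}\bigr) \delta_\theta + M^{-3/2} \sum_{j=1}^M \delta_{1/j}.
\]
Both assumptions hold, with $c_\kappa = 2$ and $0 < f \leq 1$. The functions $\gamma$ and $\gamma^M$ depend only on $(x_1, x_2)$, whose marginal under $\nu$ is Lebesgue measure. Every mean $1/\theta$ that occurs lies in $[1, \max(2, M)]$. Hence $Z_2$ and $Z_2^M$ are finite, and $A(x_1) \coloneqq \E[(\mu_0^M f_1)^{1-\eta}]$ has a finite, positive integral.

Since $f_2 \leq 1$, we have $\gamma^M \leq A(x_1)$ everywhere. Now let $x_2 \in (j-1, j]$ with $1 \leq j \leq M$. Given $\theta_0^{1:M}$, the probability that some $\theta_1^m$ equals $1/j$ is at least
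\[
  1 - (1 - M^{-3/2})^M \geq 1 - e^{-1/\sqrt{M}} \geq \frac{1}{2\sqrt{M}}.
\]
On that event, $\mu_1^M f_2 \geq \varphi(1)/M$. Therefore $\gamma^M \geq c \, M^{\eta - 3/2} A(x_1)$ for $0 < x_2 \leq M$, where $c = \frac12 \varphi(1)^{1-\eta}$. The two bounds give
\[
  \Gamma_2^M(0 \leq x_2 \leq 1)
  \leq \frac{\int A(x_1) \, \dd x_1}{M \cdot c \, M^{\eta - 3/2} \int A(x_1) \, \dd x_1}
  = \frac{M^{1/2 - \eta}}{c} \longrightarrow 0,
\]
whereas $\Gamma_2(0 \leq x_2 \leq 1) > 0$.

A positive lower bound on $f_s$ that depends on the trajectory does not help. The choice $f_s(\theta) = \frac12 \varphi(x_s) + \frac12 \varphi(x_s - 1/\theta)$ has such a bound, and the same calculation applies with $\varphi(1)/2$ in place of $\varphi(1)$.

\section{Outlook and Open Questions}

Consistency of the IO--NPF target comes down to a first-moment bound on the likelihood estimate and the control of a normalizing constant. Like the original theorem, our result concerns the target, and it does not address the Monte Carlo error of the outer filter. Two questions remain. The constant in our error bound (Corollary~\ref{cor:rate}) is exponential in $t$, and it would be useful to know when it can be made polynomial. Also, when $\eta > 1$ and $\inf_\theta f_s(\theta)$ can vanish, we have shown only that condition~(iii) is sufficient.

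\appendix

\section{Details of the Target Distribution}\label{app:target}

At step $s$, an outer particle of the IO--NPF draws $\xi_{s-1}$ from the policy and $x_s$ from the density $x_s \mapsto \mu_{s-1}^M f_s$. It receives the weight $(\mu_{s-1}^M f_s)^{-\eta}$. It then draws inner ancestors $B_s^{1:M}$ independently with probabilities $W_s^m \propto f_s(\theta_{s-1}^m)$, the policy factor cancelling on normalization, and jitters them. The extended target \citep[Appendix~A.1]{iqbal2024recursive} is accordingly the normalization of
\begin{equation}\label{eq:extended}
  \nu(\dd z) \prod_{s=1}^t \bigl(\mu_{s-1}^M f_s\bigr)^{1-\eta}
  \left[ \prod_{m=1}^M \mu_0(\dd\theta_0^m) \prod_{s=1}^t \prod_{m=1}^M W_s^{B_s^m} \kappa_M\bigl(\dd\theta_s^m \mid \theta_{s-1}^{B_s^m}\bigr) \right],
\end{equation}
and $\Gamma_t^M$ is its $z$-marginal. For fixed $z$, the bracket is the probability law of the inner filter~\eqref{eq:inner} with its ancestors. The product in front of it is $(L^M)^{1-\eta}$. This gives~\eqref{eq:approx}.

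\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}

We first bound the error of the likelihood estimate along one trajectory.

\begin{proposition}\label{prop:likelihood}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:likelihood}, for every $z$,
\[
  \E \abs{L^M - L} \leq \frac{t \, (1 + c_\kappa)}{\sqrt{M}} \prod_{s=1}^t \norm{f_s}_\infty.
\]
\end{proposition}

\begin{proof}
Put $\rho_0 \coloneqq \mu_0$. For $0 \leq s \leq t$, with empty products equal to one, let
\[
  P_s \coloneqq \prod_{r=1}^s \mu_{r-1}^M f_r,
  \qquad F_s \coloneqq f_{s+1} \cdots f_t,
  \qquad V_s \coloneqq P_s \, \rho_s F_s.
\]
Then $V_0 = L$ and $V_t = L^M$. The definition of $\rho_{s+1}$ gives $V_{s+1} = P_s \, \mu_s^M F_s$, so
\[
  L^M - L = \sum_{s=0}^{t-1} P_s \, \bigl( \mu_s^M F_s - \rho_s F_s \bigr).
\]
Condition on the generations before $s$, which determine $P_s$ and $\rho_s$. By~\eqref{eq:inner}, $\mu_s^M F_s$ is then an average of $M$ i.i.d.\ variables, with standard deviation at most $\norm{F_s}_\infty / \sqrt{M}$. Its mean is $\rho_0 F_0$ if $s = 0$ and $\rho_s \kappa_M F_s$ otherwise. By Assumption~\ref{ass:kernel}, this mean is within $c_\kappa \norm{F_s}_\infty / \sqrt{M}$ of $\rho_s F_s$. Since $P_s \norm{F_s}_\infty \leq \prod_{r=1}^t \norm{f_r}_\infty$, each of the $t$ terms has expected absolute value at most $(1 + c_\kappa) M^{-1/2} \prod_{r=1}^t \norm{f_r}_\infty$.
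\end{proof}

It remains to integrate over the trajectories.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By~\eqref{eq:exact} and~\eqref{eq:approx}, for $\norm{h}_\infty \leq 1$,
\begin{equation}\label{eq:normalize}
  \abs{\Gamma_t^M h - \Gamma_t h}
  = \frac{1}{Z_t} \abs*{\int (\gamma^M - \gamma)(h - \Gamma_t^M h) \, \dd\nu}
  \leq \frac{2 \Delta_M}{Z_t},
  \qquad \Delta_M \coloneqq \int \abs{\gamma^M - \gamma} \, \dd\nu.
\end{equation}
So it suffices to show that $\Delta_M \to 0$. Let $Y^M \coloneqq (L^M)^{1-\eta}$, so that $\gamma^M = \E Y^M$. Since $L > 0$, Proposition~\ref{prop:likelihood} shows that $Y^M \to \gamma$ in probability for every $z$.

Case~(i) is contained in case~(ii) with a constant $G$, because $L \geq a^t$ and $\nu L = 1$ make $\nu$ finite.

In case~(ii), $L^M$ is an average of products $f_1(\vartheta_1) \cdots f_t(\vartheta_t)$ and $y \mapsto y^{1-\eta}$ is monotone, so $0 \leq Y^M \leq G(z)$. Dominated convergence under $\E$ gives $\gamma^M \to \gamma$ pointwise. Dominated convergence under $\nu$ then gives $\Delta_M \to 0$.

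In case~(iii), apply the same two steps to $(\gamma - Y^M)^+$, which is dominated by the integrable function $\gamma$. This gives $\int (\gamma - \gamma^M)^+ \, \dd\nu \leq \int \E[(\gamma - Y^M)^+] \, \dd\nu \to 0$, and hence
\[
  \Delta_M = Z_t^M - Z_t + 2 \int (\gamma - \gamma^M)^+ \, \dd\nu \longrightarrow 0.
\]
Finally, (ii) implies (iii) because $\abs{Z_t^M - Z_t} \leq \Delta_M$.
\end{proof}

Under uniform bounds, the limit theorems can be replaced by an explicit estimate.

\begin{corollary}\label{cor:rate}
In case~(i), for all $M \geq 1$,
\[
  \sup_{\norm{h}_\infty \leq 1} \abs{\Gamma_t^M h - \Gamma_t h}
  \leq \frac{2 t \, \abs{1 - \eta} \, (1 + c_\kappa)}{\sqrt{M}} \Bigl( \frac{b}{a} \Bigr)^{(1+\eta) t}.
\]
\end{corollary}

\begin{proof}
Both $L$ and $L^M$ lie in $[a^t, b^t]$, where $y \mapsto y^{1-\eta}$ has Lipschitz constant at most $\abs{1-\eta} a^{-\eta t}$. Proposition~\ref{prop:likelihood} therefore gives $\abs{\gamma^M - \gamma} \leq \abs{1-\eta} \, a^{-\eta t} \, t (1 + c_\kappa) \, b^t / \sqrt{M}$. Since $\nu L = 1$, the mass of $\nu$ is at most $a^{-t}$ and $Z_t \geq b^{-\eta t}$. Substitute these bounds into~\eqref{eq:normalize}.
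\end{proof}

\section{Details on the Integrability Conditions}\label{app:conditions}

This appendix describes the scope of Proposition~\ref{prop:main} and is not needed for its proof. Assumptions~\ref{ass:kernel} and~\ref{ass:likelihood} remain in force.

\subsection{Necessity}

\begin{proposition}\label{prop:necessity}
Suppose that $\eta \leq 1$, or that $\inf_\theta f_s(\theta) > 0$ for all $z$ and $s$. Then $\gamma^M \to \gamma$ pointwise. If, in addition, $\Gamma_t^M h \to \Gamma_t h$ for every bounded measurable $h$, then $Z_t^M \to Z_t$.
\end{proposition}

Since $D_\theta$ is compact, the condition on the infimum holds whenever $f$ is continuous in $\theta$.

\begin{proof}
For fixed $z$, the variable $Y^M$ is at most $\prod_s \norm{f_s}_\infty^{1-\eta}$ if $\eta \leq 1$, and at most $\prod_s (\inf_\theta f_s)^{1-\eta}$ if $\eta > 1$. Hence $\sup_M \gamma^M(z) < \infty$, and $\gamma^M(z) \to \gamma(z)$ by bounded convergence. As $\gamma > 0$, the set $K \coloneqq \{ z : \sup_M \gamma^M(z) \leq k \gamma(z) \}$ has $\Gamma_t(K) > 0$ for some finite $k$. Dominated convergence on $K$ gives $Z_t^M \, \Gamma_t^M(K) \to Z_t \, \Gamma_t(K)$. Dividing by $\Gamma_t^M(K) \to \Gamma_t(K)$ completes the proof.
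\end{proof}

\subsection{Models that satisfy the conditions}

\paragraph{Gaussian dynamics.}
Let $\eta < 1$, and let $f(\cdot \mid x, \xi, \theta)$ be a Gaussian density on $\mathbb{R}^d$ with a fixed covariance and a mean of norm at most $R(x) \coloneqq C(1 + \abs{x})$. For suitable constants $c, C' > 0$,
\[
  f(x' \mid x, \xi, \theta)^{1-\eta} \leq q(x, x') \coloneqq C' \exp\Bigl\{ -c \bigl( (\abs{x'} - R(x))^+ \bigr)^2 \Bigr\}.
\]
Splitting the integral at $\abs{x'} = 2R(x)$ gives $\int q(x, x') (1 + \abs{x'})^k \, \dd x' \leq C_k (1 + \abs{x})^{k+d}$ for every $k \geq 0$. Take $G \coloneqq \prod_{s=1}^t q(x_{s-1}, x_s)$ and integrate out $x_t, \xi_{t-1}, x_{t-1}, \dots$ in turn. This shows that (ii) holds as soon as $x_0$ has a finite moment of order $dt$.

\paragraph{Outcome spaces of finite measure.}
Here $\nu$ is finite, and no further hypothesis is needed when $\eta \leq 1$. For $\eta = 1$ we have $\gamma^M = \gamma = 1$. For $\eta < 1$, Jensen's inequality gives
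\[
  \int (\gamma^M)^{1/(1-\eta)} \, \dd\nu \leq \int \E[L^M] \, \dd\nu = 1.
\]
The equality holds because~\eqref{eq:extended}, with $\eta$ replaced by $0$, is a product of probability kernels. Thus $(\gamma^M)$ is uniformly integrable. It converges pointwise by Proposition~\ref{prop:necessity}, so (iii) holds.

\paragraph{Uniformly positive likelihoods.}
If $f \geq a > 0$, the outcome space has measure at most $1/a$. The previous paragraph covers $\eta \leq 1$, and for $\eta > 1$ condition~(ii) holds with $G = a^{(1-\eta)t}$. The original theorem therefore holds for every $\eta > 0$ once positivity is read uniformly, even if the upper bounds depend on the trajectory.

\end{document}
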